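\documentclass[10pt,conference]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}
\title{Long codes are not good for error detection:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Pue}{P_{\rm ue}}
\newcommand{\eop}{\hfill$\Box$\bigskip}

\begin{document}
\maketitle

\begin{abstract}
Gancheva and Kl{\o}ve found a length $\mu(d,k)$ from which on every $q$-ary
linear code of dimension $k$ and minimum distance $d$ is bad for error
detection, as is its dual. A short proof with the same $\mu(d,k)$ is
presented. It uses a single codeword and does not need the MacWilliams
identity. The threshold is obtained by inverting one elementary function,
and this also gives its expansions for $d\gg k$ and $k\gg d$, with
corrected error terms. For fixed $q$, the expansions converge when $k/d$,
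respectively $d/k$, is small enough. The bound for non-linear codes follows
in the same way.
\end{abstract}

\section{Introduction}
Fix a prime power $q$ and let $Q=q/(q-1)$. The $q$-ary symmetric channel
with error probability $p\in[0,1/Q]$ adds a random vector $\mathbf w$ over
$GF(q)$ to the word that is sent. The entries of $\mathbf w$ are
independent, and each takes any given non-zero value with probability
$p/(q-1)$.

Let $C$ be a linear $[n,k,d]$ code, $k\ge1$. An error goes undetected when
$\mathbf w$ is a non-zero codeword, and we write $\Pue(C,p)$ for the
probability of this event. The code is \emph{good} if
$\Pue(C,p)\le(q^k-1)/q^n$ for all $p$, and \emph{bad} if
$\Pue(C,p)\ge q^{k-n}$ for some $p\in(0,1/Q)$. In particular, a bad code is
not good.

Put $\kappa=k\ln q-\ln(q-1)$, which is positive, and
\[
h(p)=\frac{d\ln(1-Qp)-\kappa}{\ln(1-p)},\qquad
\mu(d,k)=\min_{0<p<1/Q}h(p).
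\]
Gancheva and Kl{\o}ve \cite{gk} proved that $C$ and $C^\perp$ are both bad
if $n\ge\mu(d,k)$. They also expanded $\mu(d,k)$ and the minimizing point
$p_m$ for $d\gg k$ and for $k\gg d$. Their argument uses the MacWilliams
identity, a lemma that transfers badness between $C$ and $C^\perp$, and the
convexity of $h$. The expansions are found by solving $h'(p)=0$ formally
and substituting the solution into $h$. For $k\gg d$, the justification of
this is left open.

The aim of this note is a simpler proof of these results, in which none of
these steps is needed. We take $x=\mu(d,k)/d$ as the unknown. It satisfies
one explicit equation $\Phi(x)=\kappa/d$, from which both the badness of the
codes and the expansions can be read off. The error terms of the expansions
and one coefficient are not correct as printed in \cite{gk}. We prove the
corrected statements, and Remarks 3 and 5 show that the changes are
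necessary.

\section{Determination of $\mu(d,k)$}
For $x>1$, let
\[
\alpha=\frac1{(q-1)(x-1)},\qquad \beta=\frac{x}{q(x-1)},
\]
and
\begin{align}
\Phi(x)&=\ln\alpha-x\ln\beta\nonumber\\
&=x\ln q-\ln\bigl((q-1)x\bigr)+(x-1)\ln(1-1/x).\label{phi}
\end{align}
Then $\Phi'(x)=-\ln\beta$, and $\alpha=\beta=1$ at $x=Q$. Hence
\begin{equation}\label{ode}
\Phi(Q)=\Phi'(Q)=0,\qquad \Phi''(x)=\frac1{x(x-1)}>0.
\end{equation}
Therefore $\Phi$ increases from $0$ to $\infty$ on $[Q,\infty)$, and there
is exactly one $x$ such that
\begin{equation}\label{root}
\Phi(x)=\kappa/d,\qquad x>Q.
\end{equation}
In the rest of this section $x$ is this root. Note that
$0<\alpha,\beta<1$.

\begin{lemma}\label{min}
We have $\mu(d,k)=dx$. The minimum of $h$ is attained only at
\[
p_m=\frac{x-Q}{Q(x-1)},
\]
and $1-Qp_m=\alpha$, $1-p_m=\beta$.
\end{lemma}
Proof. The last two identities are immediate from the formula for $p_m$.
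Let $F(p)=\ln(1-Qp)-x\ln(1-p)$, so that $F(p_m)=\Phi(x)=\kappa/d$. Since
\[
F'(p)=\frac{Q(x-1)(p_m-p)}{(1-p)(1-Qp)},
\]
we have $F(p)<\kappa/d$ for all other $p\in(0,1/Q)$. Hence
\[
h(p)-dx=\frac{dF(p)-\kappa}{\ln(1-p)}
\]
is zero at $p_m$ and positive elsewhere.\eop

\begin{theorem}\label{main}
If $C$ is a linear $[n,k,d]$ code with $k\ge1$ and $n\ge\mu(d,k)$, then $C$
and $C^\perp$ are bad. In particular, neither of them is good.
\end{theorem}
Proof. Since $n\ge dx$ and $\beta<1$, equation (\ref{root}) gives
\begin{equation}\label{key}
\alpha^d=e^\kappa\beta^{dx}\ge e^\kappa\beta^n,
\end{equation}
that is, $(q-1)\alpha^d\ge q^k\beta^n$. Fix $\mathbf c\in C$ of weight $d$.

For $C$, take $p=1/x$. Then $p/((q-1)(1-p))=\alpha$ and $1-p=1/(q\beta)$,
so each error vector of weight $d$ has probability $\alpha^d(q\beta)^{-n}$.
The non-zero multiples of $\mathbf c$ alone give
\[
\Pue(C,1/x)\ge(q-1)\alpha^d(q\beta)^{-n}\ge q^{k-n}.
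\]

For $C^\perp$, take $p=p_m$. We can generate $\mathbf w$ by putting each
position into a set $T$, independently with probability $Qp$, and then
choosing $\mathbf w$ uniformly among the vectors that vanish outside $T$.
Indeed, $Qp/q=p/(q-1)$. Given $T$, the probability that
$\mathbf w\in C^\perp$ is $q^{-\rho}$, where $\rho\le k$ is the dimension
of the projection of $C$ onto $T$. With probability $(1-Qp)^d=\alpha^d$ the
word $\mathbf c$ vanishes on $T$, and then $\rho\le k-1$. Hence
\[
P(\mathbf w\in C^\perp)\ge q^{-k}\bigl(1+(q-1)\alpha^d\bigr)
\ge q^{-k}+\beta^n.
\]
Subtracting $P(\mathbf w=\mathbf 0)=\beta^n$, we get
$\Pue(C^\perp,p_m)\ge q^{-k}$. As $C^\perp$ has dimension $n-k$, it is
bad.\eop

Remark 1. Testing the words of minimum weight at $p=d/n$ is a well-known
way to show that a code is not good, see \cite[Theorem 2.11]{kl} as quoted
in \cite[eq.~(21)]{bbck}. Our estimate for $C$ is this test, made at
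$p=d/\mu(d,k)$. In terms of the $q$-ary entropy function,
$\Phi(x)=x(1-H_q(1/x))\ln q$, so Lemma \ref{min} shows that the test has
exactly the threshold of \cite{gk}. In both \cite{gk} and \cite{bbck}, the
passage between $C$ and $C^\perp$ is made by a duality theorem based on the
MacWilliams identity, for which \cite{gk} credits \cite{kk} when $q=2$.

Remark 2. Counting dual codewords through the ranks of projections is the
idea of Greene's proof of the MacWilliams identity \cite{gr}. Here we only
need that the rank drops when $\mathbf c$ is projected to zero. Replacing a
quotient by a difference, as in Lemma \ref{min}, is a standard device of
fractional programming \cite{di}.

\section{Series for $\mu(d,k)$ when $d\gg k$}
We write $[u^i]$ for the coefficient of $u^i$. Lagrange's inversion theorem
\cite[Section 2.2]{db} states that if $\varphi$ and $G$ are analytic at $0$
and $\varphi(0)\ne0$, then $u=y\varphi(u)$ has a solution $u(y)$, analytic
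at $0$, with $u(0)=0$ and
\[
[y^i]\,G(u(y))=\frac1i\,[u^{i-1}]\,G'(u)\varphi(u)^i\qquad(i\ge1).
\]

\begin{theorem}\label{t1}
Let $y=\sqrt{\kappa/(2dQ(Q-1))}$ and
\[
S(u)=2\sum_{j\ge0}\frac{Q^{j+1}-(Q-1)^{j+1}}{(j+1)(j+2)}(-2u)^j.
\]
For $y$ below a positive constant depending only on $q$, we have the
convergent expansions
\[
p_m=\sum_{i\ge1}a_iy^i,\quad
\mu(d,k)=dQ+2dQ(Q-1)\sum_{i\ge1}b_iy^i,
\]
where
\[
a_i=\frac2i[u^{i-1}]\frac{S(u)^{-i/2}}{(1+2Qu)^2},\quad
b_i=\frac1i[u^{i-1}]S(u)^{-i/2}.
\]
In particular, for each $r\ge0$, the terms with $i>r$ in either sum add up
to $O(y^{r+1})$ as $k/d\to0$.
\end{theorem}
Proof. Substitute $x=Q+2Q(Q-1)u$ and let $\Psi(u)=\Phi(x)/(2Q(Q-1))$. By
(\ref{ode}), $\Psi(0)=\Psi'(0)=0$ and
\[
\Psi''(u)=\frac{2Q}{1+2Qu}-\frac{2(Q-1)}{1+2(Q-1)u}.
\]
Integrating the two geometric series twice, we get $\Psi(u)=u^2S(u)$ near
$0$, with $S(0)=1$. Let $u(y)=y+\cdots$ be the analytic solution of
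$u=yS(u)^{-1/2}$. For small $y>0$ it is positive and satisfies
$\Psi(u)=y^2$, so it gives the root of (\ref{root}). By Lemma \ref{min},
\[
p_m=\frac{2u}{1+2Qu},\qquad \mu(d,k)=dQ+2dQ(Q-1)u,
\]
and Lagrange's theorem gives the coefficients.\eop

For $i\le4$ the formulas give the values listed in \cite{gk}:
\begin{align*}
a_1&=2,\qquad a_2=-(8Q+2)/3,\\
a_3&=(26Q^2+22Q-1)/9,\\
a_4&=-(368Q^3+708Q^2-12Q+8)/135,\\
b_1&=1,\qquad b_2=(2Q-1)/3,\\
b_3&=(2Q^2-2Q-1)/18,\\
b_4&=-(4Q^3-6Q^2-6Q+4)/135.
\end{align*}

Remark 3. Convergence and a general formula for the coefficients were left
open in \cite{gk}. In \cite[Theorem 1]{gk} the error in $\mu(d,k)$ is
printed as $O(y^{r+1})$. It has to be read as $O(dy^{r+1})$, since already
for $r=0$ it is asymptotic to $2Q(Q-1)dy$.

\begin{example}
For $q=2$ we get $\mu(d,k)=2d+4d\,(y+y^2+y^3/6+O(y^5))$. When $d=1000$ and
$k=2$, we have $y\approx0.0186165$, and the terms shown add up to
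$2075.8565$, in agreement with the numerical minimum in \cite{gk}.
\end{example}

\section{Series for $\mu(d,k)$ when $k\gg d$}

\begin{theorem}\label{t2}
Let $\lambda=\ln q$, $\theta=d/\kappa$ and
$\Lambda=\ln(\theta\lambda/(q-1))$. There are polynomials $A_i$ and $B_i$,
depending only on $q$, such that for $\theta$ below a positive constant
depending only on $q$, we have the convergent expansions
\begin{align*}
1-Qp_m&=\frac{\lambda}{q-1}\sum_{i\ge1}A_i(\Lambda)\theta^i,\\
\mu(d,k)&=\frac\kappa\lambda\sum_{i\ge0}B_i(\Lambda)\theta^i.
\end{align*}
For each $r\ge0$, as $d/k\to0$, the terms with $i>r$ in the two sums add up
to $(A_{r+1}(\Lambda)+o(1))\theta^{r+1}$ and
$(B_{r+1}(\Lambda)+o(1))\theta^{r+1}$, respectively.
\end{theorem}
Proof. Substitute $x=v/(\lambda\theta)$ and $s=\theta\Lambda$. By
(\ref{phi}), the equation $\theta\Phi(x)=1$ becomes
\begin{equation}\label{fix}
v=1-s+\theta\bigl(\ln v+E(\lambda\theta/v)\bigr),
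\end{equation}
where
\[
E(z)=(1-1/z)\ln(1-z)=1-z/2-z^2/6-\cdots
\]
is analytic at $0$. Regard $\theta$ and $s$ as independent variables. At
$(\theta,s,v)=(0,0,1)$ the two sides of (\ref{fix}) are analytic and equal,
and their derivatives with respect to $v$ are $1$ and $0$. By the analytic
implicit function theorem, (\ref{fix}) has a solution $v=V(\theta,s)$ which
is a real power series with constant term $1$, absolutely convergent near
$(0,0)$. Then $W=1/(V-\lambda\theta)$ is such a series as well.

Now put $s=\theta\Lambda$ again. This tends to $0$ with $\theta$, so for
small $\theta>0$ the number $V/(\lambda\theta)$ exceeds $Q$ and is the root
of (\ref{root}). By Lemma \ref{min},
\[
1-Qp_m=\frac{\lambda\theta}{q-1}W(\theta,\theta\Lambda),\quad
\mu(d,k)=\frac\kappa\lambda V(\theta,\theta\Lambda).
\]
Since $\theta^js^l=\Lambda^l\theta^{j+l}$, collecting the terms of total
degree $i$ in $\theta W$ and in $V$ gives the two expansions. The terms of
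total degree at least $r+2$ add up to
$O(|\theta\Lambda|^{r+2})=o(\theta^{r+1})$.\eop

To compute the polynomials, put $s=\theta t$ in (\ref{fix}) and in $W$, and
compare powers of $\theta$. We get $B_0=A_1=1$ and
\begin{align*}
B_1(t)&=1-t,\\
B_2(t)&=B_1-\lambda/2=-(2t+\lambda-2)/2,\\
B_3(t)&=B_2-B_1^2/2+\lambda B_1/2-\lambda^2/6\\
      &=-(3t^2+3\lambda t+\lambda^2-3)/6,\\
A_2(t)&=\lambda-B_1=t+\lambda-1,\\
A_3(t)&=A_2^2-B_2=t^2+(2\lambda-1)t+\lambda^2-3\lambda/2.
\end{align*}

Remark 4. Making the logarithmic term a second small variable is de Bruijn's
method for the equation $we^w=z$, see \cite[Section 2.4]{db} and
\cite{cghjk}. With it, the algebraic independence of $\Lambda$ asked for in
\cite{gk} is not needed.

Remark 5. In \cite[Theorem 2]{gk} both errors are printed as
$O(\theta^{r+1})$. This omits the factor $\kappa$ for $\mu(d,k)$, and it
omits the dependence on $\Lambda$. The latter matters already for $r=1$,
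since $A_2(\Lambda)$ and $B_2(\Lambda)$ are unbounded. Our polynomials
agree with those in \cite{gk}, except that $B_2$ is misprinted there as
$-(2t-\lambda+2)/2$.

\begin{example}
For $q=2$, $d=2$ and $k=1000$ we have $\Lambda=\ln0.002$, and the series
for $\mu(2,1000)$ begins
\[
1000+20.81696+0.05718-0.00040=1020.87374.
\]
The partial sums match the table in \cite[Example 2]{gk}. The misprinted
$B_2$ would give $0.04630$ as the third term.
\end{example}

\section{Non-linear codes}
Let $C$ now be any $q$-ary code of length $n$, size $M\ge2$ and minimum
distance $d$, with all codewords equally likely to be sent. Then
$\Pue(C,p)$ is the probability that a different codeword is received, and
badness is defined as before with $k=\log_qM$.

Lemma \ref{min}, inequality (\ref{key}) and Theorems \ref{t1} and \ref{t2}
use nothing about $\kappa$ except that it is positive. They therefore hold
for any $\kappa>0$, with $\min h$ in place of $\mu(d,k)$ and with the
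limits taken as $y\to0$ and $\theta\to0$.

\begin{theorem}\label{non}
Let $h$ be defined with any $\kappa\ge\ln(M^2/2)$. If $n\ge\min h$, then
$C$ is bad.
\end{theorem}
Proof. Let $x$ be the root of (\ref{root}), take $p=1/x$, and fix two
codewords at distance $d$. One of them is sent with probability $2/M$, and
the other is then received with probability $\alpha^d(q\beta)^{-n}$. By
(\ref{key}),
\[
\Pue(C,1/x)\ge\frac2M\,e^\kappa q^{-n}\ge Mq^{-n},
\]
so $C$ is bad.\eop

The choice $\kappa=2k\ln q=\ln M^2$ gives the threshold $\mu_N(d,k)$ of
\cite{gk}. Theorems \ref{t1} and \ref{t2} then give its expansions
\cite[Theorems 3 and 4]{gk}, with the corrections of Remarks 3 and 5.

\begin{thebibliography}{9}
\bibitem{gk} I. Gancheva and T. Kl{\o}ve, ``Codes for error detection, good
or not good,'' arXiv:cs/0508035, 2005.

\bibitem{kl} T. Kl{\o}ve, \emph{Codes for Error Detection}, World
Scientific, 2007.

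\bibitem{bbck} M. Baldi, M. Bianchi, F. Chiaraluce, and T. Kl{\o}ve, ``A
class of punctured simplex codes which are proper for error detection,''
arXiv:1111.5484, 2011.

\bibitem{kk} T. Kl{\o}ve and V. I. Korzhik, \emph{Error Detecting Codes:
General Theory and Their Application in Feedback Communication Systems},
Kluwer, Boston, 1995.

\bibitem{gr} C. Greene, ``Weight enumeration and the geometry of linear
codes,'' \emph{Studies in Applied Mathematics}, vol.~55, pp.~119--128, 1976.

\bibitem{di} W. Dinkelbach, ``On nonlinear fractional programming,''
\emph{Management Science}, vol.~13, pp.~492--498, 1967.

\bibitem{db} N. G. de Bruijn, \emph{Asymptotic Methods in Analysis},
North-Holland, Amsterdam, 1958.

\bibitem{cghjk} R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey,
and D. E. Knuth, ``On the Lambert $W$ function,'' \emph{Advances in
Computational Mathematics}, vol.~5, pp.~329--359, 1996.
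\end{thebibliography}

\end{document}
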